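\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\PR}{\mathcal R}
\newcommand{\Sh}{\mathcal F}
\newcommand{\ILP}{\mathrm{ILP}}
\newcommand{\True}{\mathtt{True}}
\newcommand{\Equal}{\mathtt{Equal}}
\newcommand{\ty}[1]{\mathrm{#1}}
\newcommand{\ext}{\operatorname{ext}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\title{Which Proto-Rules Make Rule Induction Tractable?\\
A Dichotomy for Finite Sets under the Exponential Time Hypothesis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, under the Exponential Time Hypothesis (ETH), for which finite sets of proto-rules a logic program consistent with given examples can be found in polynomial time.
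The result covers typed and untyped sets of any arity and body size.
It assumes that $\True$ may replace any background atom, that predicate invention is unlimited, and that each example has its own background facts over a vocabulary given in the input.
The answer depends on one new parameter, the \emph{copy-width}.
If it is finite, the set is equivalent to a typed set with a conjunction rule for every auxiliary type, and a greedy method solves every task in polynomial time.
If it is infinite, ETH excludes any polynomial-time method.
In particular, the generic proto-rules of Hierarchical Rule Induction are tractable, while deleting one logically redundant rule from them makes the problem NP-hard for binary targets.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}\label{sec:intro}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Many systems for inductive logic programming (ILP), symbolic as well as differentiable, build programs from a fixed stock of rule templates and invent predicates to connect them \citep{muggleton2015,evans2018,campero2018}.
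The choice of templates is usually presented as a compromise, in which each added template buys expressivity and costs efficiency.
\citet{cropper2020} call this choice a major open problem.
For their model HRI (Hierarchical Rule Induction), \citet{glanois2021} designed a few generic templates, called \emph{proto-rules}, and characterized the clauses that they generate.
They left the balance between expressivity and efficiency to future work.

In this paper, we study the efficiency side of that balance.
We fix a finite set $\PR$ of proto-rules and ask how hard it is to find a program over $\PR$ that entails all positive examples and no negative one.
As in the expressivity analysis of HRI, the predicate $\True$ is available and the number of invented predicates is unbounded.
Counting hypotheses cannot answer this question, since there are usually infinitely many.
Treewidth cannot answer it either, since every finite set generates only clauses of bounded treewidth.

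What matters is whether the learner can avoid making choices.
Suppose that a part of a clause can be repeated any number of times without leaving the hypothesis space.
The learner then need not choose how to fill that part, because it can include one copy for each filling.
We define the \emph{copy-width} of $\PR$ as the number of choices that must still be made jointly once such copying is exploited.
We prove that finite copy-width gives a polynomial-time algorithm, and that under the Exponential Time Hypothesis (ETH) nothing else does.

The classification shows that efficiency is not monotone in the set of templates.
The chain rule alone has infinite copy-width, whereas the much more expressive set $\PR_*$ of HRI has finite copy-width.
For binary targets, the tractability of $\PR_*$ rests on a proto-rule that reduction by subsumption would delete.

\paragraph{Contributions}
We provide:
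(1) the copy-width and, under ETH, a classification of all finite sets of proto-rules (see Section~\ref{sec:main}),
(2) a normal form showing that finite copy-width always comes from conjunction rules, possibly hidden ones (see Section~\ref{sec:result}),
(3) a polynomial-time learning method for every set of finite copy-width (see Section~\ref{sec:method}),
(4) an explicit P versus NP-hard criterion for a common family of dyadic sets, and two results showing why the general theorem cannot be expected to take that form (see Section~\ref{sec:specific}).

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Related Work}\label{sec:related}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\paragraph{Choice of meta-rules}
\citet{cropper2014} and \citet{cropper2020} reduce sets of meta-rules by entailment, subsumption or derivation.
They assess efficiency by experiments and by counting programs of bounded size.
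For differentiable learners, benefits of redundant or additional templates have been studied empirically \citep{glanois2021,purgal2022}.

\paragraph{Complexity of fitting}
The closest work is that of \citet{barcelo2017}.
Using the existential pebble game \citep{kolaitis1995}, they decide in polynomial time whether a union of conjunctive queries of treewidth at most $k$ fits given examples.
The greedy procedure of Section~\ref{sec:method} is a constructive version of their idea.
In contrast, definability by regular path queries is PSPACE-complete \citep{antonopoulos2013}.
\citet{draghici2021} study guarded clauses, and \citet{tencate2026} studies propositional formulas over a restricted basis.
The relational results treat particular hypothesis languages.
We know of no published classification that ranges over all finite sets of proto-rules.

\paragraph{Homomorphism problems}
\citet{grohe2007} classified, for bounded arity and assuming $\mathrm{FPT}\neq\mathrm{W}[1]$, the recursively enumerable classes of conjunctive queries that can be \emph{evaluated} in polynomial time.
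Our problem asks instead whether some query of a class \emph{separates} given structures.
When separation is by numbers of homomorphisms, every recognisable graph class of bounded treewidth is tractable with randomization \citep{seppelt2024}.
Our theorem shows that separation by truth values behaves differently.

\paragraph{Proof techniques}
Typed rule sets are hyperedge replacement grammars, and we use standard normalizations of these \citep{courcelle2012}.
Our lower bound splits a truth assignment into $k$ parts, as in \citet{patrascu2010}, and spreads them with a Reed--Solomon code.
It also adapts the pruning and product constructions that \citet{nesetril2006,nesetril2008} developed for restricted homomorphism dualities.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Background}\label{sec:background}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

We begin with typed rule sets, which include sets of proto-rules, and then state the learning problem.

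\paragraph{Notations}
Variables are uppercase, types are in roman font, and $\bar X$ is a tuple.
We write $[N]=\{1,\dots,N\}$.
A node of a rooted tree counts as its own ancestor, and the root has depth $0$.

\subsection{Predicate Invention and Proto-Rules}

\begin{definition}
A \emph{rule set} $\PR$ consists of finitely many \emph{types}, each with an arity, and finitely many rules
\[
\ty T(\bar X)\leftarrow \ty T_1(\bar Y_1)\land\dots\land\ty T_i(\bar Y_i)\land\square(\bar Z_1)\land\dots\land\square(\bar Z_j),\qquad i,j\ge 0 .
\]
All arguments are variables, possibly repeated.
The atoms $\square(\bar Z)$ are called \emph{slots}.
One type $\ty S$, the \emph{start type}, occurs in no body.
\end{definition}

A clause over $\PR$ is obtained from a rule by replacing each occurrence of a type by a predicate symbol of that type, and each slot by a background predicate of matching arity or by $\True$.
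A \emph{program} is a finite set of such clauses, and one symbol of type $\ty S$ is its target.
Recursion is allowed, and a predicate may have several clauses.

The proto-rules of \citet{glanois2021} are untyped templates with distinct predicate variables.
An overlined body atom may also receive a predicate of lower arity, which ignores the last arguments.
Their set $\PR_0$ is
\[
\begin{array}{llcl}
\mathfrak A:&\ty H(X)&\leftarrow&\overline{\ty B}_1(X,Y)\land\overline{\ty B}_2(Y,X),\\
\mathfrak B:&\ty H(X,Y)&\leftarrow&\overline{\ty B}_1(X,Z)\land\overline{\ty B}_2(Z,Y),\\
\mathfrak C:&\ty H(X,Y)&\leftarrow&\overline{\ty B}_1(X,Y)\land\overline{\ty B}_2(Y,X).
\end{array}
\]
Their set $\PR_*$ extends these to $\mathfrak A_*,\mathfrak B_*,\mathfrak C_*$ by a disjunct $\overline{\ty B}_3(X,Y)$, and adds $\mathfrak I:\ty H(X,Y)\leftarrow\overline{\ty B}(Y,X)$.
The \emph{chain rule} is $\mathfrak B$ without overlines.

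Every finite untyped set is a rule set in our sense.
Take one type per head arity.
Include one rule for each disjunct of each proto-rule and each way of turning its body atoms into slots or typed atoms of an allowed arity.
Copy the rules whose head has the target's arity, with $\ty S$ as the head.
If the predicate $\Equal$ is to be available, include the rule $\ty H(X,X)\leftarrow{}$ with an empty body.

\subsection{Inductive Logic Programming}

An \emph{example} $(\mathbb A,\bar a)$ consists of a finite nonempty set of constants with background facts about them, written $\mathbb A$, and a tuple $\bar a$ of these constants.
A program \emph{covers} the example if the target holds of $\bar a$ in its least model over $\mathbb A$.
A \emph{task} is a list of positive and negative examples together with their background vocabulary.
Its size is denoted by $n$.

\begin{definition}
For a fixed rule set $\PR$, the problem $\ILP(\PR)$ is the following.
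Given a task, return a program over $\PR$ that covers every positive and no negative example, or report that there is none.
\end{definition}

\paragraph{Shapes and Queries}
A \emph{derivation} is a finite tree of rules, in which every typed body atom has a child whose head has that type.
Its type is the type of the head at its root.
Rename the rules apart and unify each typed body atom with the head of its child.
The result is the \emph{shape} of the derivation.
It has a set of \emph{vertices} (the variables), a family of slots, and a tuple of \emph{roots} (the arguments of the top head).
Distinct slots may have the same arguments.

The vertices that are not roots are \emph{inner}.
The \emph{elements} of a shape are its inner vertices and its slots.
A \emph{sub-shape} is obtained by deleting elements, where deleting a vertex also deletes its slots.
A vertex in no slot is \emph{isolated}.

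The \emph{hypothesis space} $\Sh(\PR)$ consists of all sub-shapes without isolated inner vertices of the shapes of derivations of type $\ty S$, up to isomorphism.
Two rule sets are \emph{equivalent} if they have the same hypothesis space.
We say that $\PR$ \emph{derives} a rule if that rule results from a derivation with some unexpanded leaves by deleting slots and unused variables.
Adding a derived rule gives an equivalent set.

A \emph{query} is a shape whose slots are labelled by background predicates.
It \emph{holds} on $(\mathbb A,\bar a)$ if some map from vertices to constants, called a homomorphism, sends the roots to $\bar a$ and every labelled slot to a fact.
It \emph{separates} a positive example if it holds on that example and on no negative one.

\begin{lemma}\label{lem:unfold}
A task is solvable over $\PR$ if and only if every positive example is separated by a query with shape in $\Sh(\PR)$.
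\end{lemma}
\begin{proof}
Given a solution, take a proof tree of a positive example and delete the slots filled by $\True$ and the isolated inner vertices.
The resulting query holds on that example, and the program covers every example on which it holds.
Conversely, write one derivation per positive example as clauses, with a fresh symbol at each node below the root and $\True$ in each deleted slot.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Copy-Width and Tractability}\label{sec:main}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

We now define the copy-width and state the classification.

\subsection{Proposed Measure}

\paragraph{Plans}
A plan specifies nested parts of a shape that are to be copied.

\begin{definition}
A \emph{plan} for a shape $F$ is a map $\mu$ from its elements to the nodes of a rooted tree, such that $\mu(v)$ is an ancestor of $\mu(e)$ whenever the inner vertex $v$ is an argument of the slot $e$.
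The sets $\mu^{-1}(\tau)$ are its \emph{blocks}, and the block of the tree's root is the \emph{top block}.
The \emph{width} of $\mu$ is the largest size of a block.
\end{definition}

Let $d(e)$ be the depth of $\mu(e)$.
For an index set $I$, the \emph{expansion} $F^{\mu,I}$ has the roots of $F$ and one element $(e,\iota)$ for each element $e$ of $F$ and each $\iota\in I^{d(e)}$.
Where the slot $e$ has the inner argument $v$, the slot $(e,\iota)$ has the argument $(v,\iota_1\dots\iota_{d(v)})$.
Thus the top block appears once, and every other block appears $|I|$ times below each copy of its parent.
The copies of blocks are indexed by pairs $(\tau,\iota)$, which again form a rooted tree.
We write $F^{\mu,N}$ for $F^{\mu,[N]}$.

\begin{definition}
A plan $\mu$ for $F\in\Sh(\PR)$ is \emph{realizable} if $F^{\mu,N}\in\Sh(\PR)$ for every $N$.
The \emph{copy-width} of $\PR$ is the least $w\in\mathbb N\cup\{\infty\}$ such that every $F\in\Sh(\PR)$ has a realizable plan of width at most $w$.
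\end{definition}

The plan with a single block is always realizable.
Equivalent rule sets have the same copy-width.

\paragraph{Examples}
The chain rule generates paths between the two roots.
No element of such a path can be copied, so its copy-width is infinite.
The rule
\[
\ty H(X)\leftarrow\ty B_1(X,Y)\land\ty B_2(Y)\land\ty B_3(X,Z)\land\ty B_4(Z)
\]
generates binary trees.
Copying any part of such a tree creates a vertex of large degree, so the copy-width is again infinite.
In contrast, $\ty H(X)\leftarrow\ty B_1(X)\land\ty B_2(X,Y)$ generates stars.
Each ray can have its own block, so the copy-width is at most $2$.

\paragraph{Conjunction}
A rule set is \emph{conjunctive} if every type $\ty T\ne\ty S$ has the \emph{conjunction rule}
\begin{equation}\label{eq:conj}
\ty T(\bar X)\leftarrow\ty T(\bar X)\land\ty T(\bar X),
\end{equation}
where $\bar X$ consists of distinct variables.
The star rule above does not derive \eqref{eq:conj}, since its shapes have at most one unary slot.
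It is nevertheless equivalent to a conjunctive set with a separate type for the rays.

\subsection{Main Result}\label{sec:result}

ETH \citep{impagliazzo2001} states that there is $\delta>0$ such that no algorithm decides the satisfiability of 3-CNF formulas in $m$ variables in time $O(2^{\delta m})$.

\begin{theorem}\label{thm:main}
Let $\PR$ be a rule set of copy-width $w$ whose types and slots have arity at most $r$, where $r\ge1$.
\begin{enumerate}
\item[$(i)$] $w$ is finite if and only if $\PR$ is equivalent to a conjunctive rule set.
\item[$(ii)$] If $w$ is finite, $\ILP(\PR)$ can be solved in time $n^{O(w+r^2)}$, up to a factor that depends only on $\PR$. The programs returned are non-recursive.
\item[$(iii)$] Assume ETH with constant $\delta$. If the solvability of tasks over $\PR$ can be decided in time $O(n^c)$ with $c\ge1$, then $w\le c(r+1)/\delta$.
\end{enumerate}
Hence, under ETH, $\ILP(\PR)$ can be solved in polynomial time if and only if $w$ is finite.
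\end{theorem}

Parts $(i)$ and $(ii)$ are proved in Appendix~\ref{app:structure}, and part $(iii)$ in Appendix~\ref{app:hardness}.
For fixed arity, and under ETH, the best exponent of $n$ therefore grows linearly with the copy-width.

The difficulty in $(i)$ is that the derivations of the expansions of a shape need not resemble any derivation of the shape itself.
The difficulty in $(iii)$ is that a learner may use any query of the hypothesis space, of any size, and the negative examples must defeat all of these queries at once.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proposed Learning Method}\label{sec:method}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\paragraph{Learning}
Let $\Delta$ be a conjunctive rule set in which every type $\ty T\neq\ty S$ also has the \emph{empty rule} $\ty T(\bar X)\leftarrow{}$, with distinct variables.
The set that we construct for Theorem~\ref{thm:main}$(i)$ has this form.
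By Lemma~\ref{lem:unfold}, we may treat one positive example $(\mathbb A,\bar a)$ at a time.

For every type $\ty T\ne\ty S$ and every tuple $\bar c$ over $\mathbb A$ of its arity, we maintain an invented predicate $\phi_{\ty T,\bar c}$ that holds on $(\mathbb A,\bar c)$.
It is initially defined by the empty rule.
For a predicate or query $\phi$, let $\ext(\phi)$ be the set of pairs $(\mathbb B,\bar b)$ on which it holds, where $\mathbb B$ is the background of a negative example and $\bar b$ is any tuple.
We store these sets explicitly.

A \emph{candidate} for $(\ty T,\bar c)$ comes from a rule with head $\ty T(\bar X)$ and a map $h$ from its variables to the constants of $\mathbb A$ with $h(\bar X)=\bar c$.
Each slot is filled by $\True$ or by a background predicate that holds there under $h$.
Each typed atom $\ty T_i(\bar Y_i)$ is filled by the current $\phi_{\ty T_i,h(\bar Y_i)}$.
Every candidate thus holds on $(\mathbb A,\bar c)$.
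The method has two steps.
\begin{enumerate}
\item While some candidate $\psi$ for some $(\ty T,\bar c)$, with $\ty T\ne\ty S$, satisfies $\ext(\phi_{\ty T,\bar c})\not\subseteq\ext(\psi)$, replace $\phi_{\ty T,\bar c}$ by a fresh predicate defined as $\phi_{\ty T,\bar c}\land\psi$.
\item Return a candidate for $(\ty S,\bar a)$ that holds on no negative example, if there is one.
\end{enumerate}

\paragraph{Convergence}
The method never backtracks, and the order of the updates does not affect its success.

\begin{lemma}\label{lem:greedy}
The method succeeds if and only if a query with shape in $\Sh(\Delta)$ separates $(\mathbb A,\bar a)$.
If arities are at most $r$, each $\phi_{\ty T,\bar c}$ is updated at most $n^r$ times.
If moreover every rule has at most $s$ variables and slots in total, the running time is $n^{O(r+s)}$, up to a factor that depends only on $\Delta$.
\end{lemma}
\begin{proof}
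Each update shrinks a set of at most $n^r$ pairs.
There are $O(n^s)$ candidates at any time, and each is evaluated by enumerating the values of its variables.
This gives the bounds.
A returned candidate unfolds to a separating query.

For the converse, let $\chi$ be the query of a labelled derivation of type $\ty T\ne\ty S$ that holds on $(\mathbb A,\bar c)$.
We show by induction on the derivation that $\ext(\phi_{\ty T,\bar c})\subseteq\ext(\chi)$ after step~1.
The top rule of the derivation, its labels and a homomorphism into $\mathbb A$ determine a candidate $\psi$.
By induction and monotonicity, $\ext(\psi)\subseteq\ext(\chi)$.
Since step~1 has ended, $\ext(\phi_{\ty T,\bar c})\subseteq\ext(\psi)$.
In the same way, a separating query $\chi$ of type $\ty S$ yields a candidate $\psi$ for $(\ty S,\bar a)$ with $\ext(\psi)\subseteq\ext(\chi)$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
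\section{Results on Specific Rule Sets}\label{sec:specific}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

The results of this section do not assume ETH.
Their proofs are in Appendix~\ref{app:specific}.

\subsection{Dyadic Proto-Rules}

\begin{corollary}\label{cor:hri}
For $\PR\in\{\PR_0,\PR_*\}$, with or without $\Equal$, $\ILP(\PR)$ can be solved in polynomial time.
On any task, solvable or not, a program that misclassifies the fewest examples can also be found in polynomial time.
\end{corollary}

For a common family of dyadic sets, tractability depends on a single rule.

\begin{theorem}\label{thm:dyadic}
Let $\PR$ be a finite untyped set of proto-rules with $\Equal$, a binary target, heads of arity $1$ or $2$, and body atoms of arity at most $2$.
Suppose that $\PR$ derives the chain rule and, if it has a unary head, the unary conjunction rule.
If $\PR$ derives the binary conjunction rule, then $\ILP(\PR)$ can be solved in polynomial time.
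Otherwise it is NP-hard.
The second case applies to $\PR_*\setminus\{\mathfrak C_*\}$.
\end{theorem}

The proto-rule $\mathfrak C_*$ is logically redundant in $\PR_*$, since its first disjunct is subsumed by $\mathfrak I$ and its second is shared with $\mathfrak B_*$.
Reduction by subsumption or entailment can therefore turn a polynomial problem into an NP-hard one.
Removing a derived rule preserves the hypothesis space, and hence the copy-width.

\subsection{Typed Rule Sets}

Theorem~\ref{thm:dyadic} suggests two strengthenings of Theorem~\ref{thm:main}: a decidable criterion, and NP-hardness in every hard case.
Both meet an obstacle.

\begin{proposition}\label{prop:limits}
The following hold already for typed rule sets of arity $2$.
\begin{enumerate}
\item[$(i)$] It is undecidable whether a rule set has finite copy-width.
\item[$(ii)$] There is a rule set of infinite copy-width for which solvability is not NP-hard under many-one reductions, unless some quasi-polynomial-time algorithm decides SAT correctly on infinitely many input lengths.
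\end{enumerate}
\end{proposition}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion}\label{sec:conclusion}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

We classified, under ETH, the finite sets of proto-rules for which a consistent program can be found in polynomial time, when $\True$ is available and predicate invention is unlimited.
They are exactly the sets equivalent to a conjunctive typed set.
For the design of templates, this gives a simple recommendation: include a conjunction rule for every auxiliary type, which always yields a tractable set.
Natural next steps are meta-rules without $\True$ and meta-rules that repeat a predicate variable.
Appendix~\ref{app:limits} lists these and other limitations.

\newpage
\appendix
\section*{Appendix}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Structural Analysis}\label{app:structure}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

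This section proves parts $(i)$ and $(ii)$ of Theorem~\ref{thm:main}.
The idea is that a derivation containing many copies of one part must contain a repeatable segment that produces exactly one copy.
Such segments supply the types of a conjunctive rule set.

\paragraph{Normal Form}
The \emph{interface} of a node of a derivation is the tuple of vertices in its head.
A vertex or slot \emph{occurs} at a node if it belongs to the rule or to the interface of that node.
The nodes at which a vertex occurs form a connected set.

\begin{lemma}\label{lem:normal}
Every rule set $\PR$ is equivalent to a rule set $\Gamma$, with no larger arities, that has the following properties.
\begin{enumerate}
\item[$(a)$] Every typed atom of a type other than $\ty S$ has pairwise distinct arguments.
\item[$(b)$] Let $t$ be a derivation, possibly with an unexpanded leaf, and let $G$ be a sub-shape of its shape.
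Erasing the elements outside $G$ gives a derivation $t|G$ of shape $G$ on the same tree.
The type of a node in $t|G$ depends only on its type in $t$ and on which positions of its interface survive.
\item[$(c)$] Every program over $\Gamma$ can be converted in linear time into a program over $\PR$ that covers the same examples.
\end{enumerate}
If $\PR$ is conjunctive, it is equivalent to a conjunctive set with property $(a)$.
\end{lemma}
\begin{proof}
Annotate each node of a derivation of type $\ty S$ by two partitions of its head positions.
The partition $\theta_0$ records the equalities forced by the subtree of the node, and the coarser partition $\theta$ records those forced by the whole derivation.

These annotations obey local conditions.
In a rule, let $\sim_0$ be the equivalence on variables generated by the partitions $\theta_0$ of the typed body atoms.
It induces the partition $\theta_0$ of the head.
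Let $\sim$ be generated by $\sim_0$ and the partition $\theta$ of the head.
It induces the partitions $\theta$ of the typed body atoms.
At the root, $\theta=\theta_0$.
The conditions determine $\theta_0$ from the leaves upwards and then $\theta$ from the root downwards, so every derivation has exactly one annotation that satisfies them.

For $\ty T\neq\ty S$, take $(\ty T,\theta_0,\theta)$ as a type with one argument per class of $\theta$.
Take as rules all annotated rules that satisfy the local conditions, with their variables identified according to $\sim$.
This preserves the shapes of derivations of type $\ty S$ and gives $(a)$.
A conjunction rule for $\ty T$ yields one for each $(\ty T,\theta_0,\theta)$, which proves the last statement.

Next, replace each type $\ty T\ne\ty S$ by the types $(\ty T,P)$ of arity $|P|$, where $P$ is a set of positions.
For each rule, choose in all possible ways a set of variables to keep, including the head variables if the head is $\ty S$.
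Also choose a set of slots to keep among those that use only kept variables.
In each typed atom, record the kept positions in the type.
A kept variable that is left in no atom remains as an isolated vertex.
The types ensure that a vertex is kept at all of its occurrences or at none.
The new derivations are thus exactly the erasures of the old ones, which gives equivalence and $(b)$.

For $(c)$, replace each clause by an instance of the rule of $\PR$ from which it came, with the same predicate symbols and with $\True$ in the erased slots.
The queries of the derivations of the target change only by isolated inner vertices.
\end{proof}

\begin{lemma}\label{lem:conj-finite}
A conjunctive rule set has finite copy-width.
\end{lemma}
\begin{proof}
We may assume property $(a)$.
Let $F$ be a sub-shape of the shape of a derivation $t$.
Map each element of $F$ to the highest node of $t$ at which it occurs.
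This is a plan $\mu$, and its width is at most the size of a rule.
Working upwards, replace every proper subtree of $t$ by the conjunction of $N$ copies of it.
The shape of the result has $F^{\mu,N}$ as a sub-shape.
\end{proof}

\paragraph{Loops}
Fix $\Gamma$ as in Lemma~\ref{lem:normal}.
For a type $\ty T\ne\ty S$, a \emph{$\ty T$-loop} is a derivation of type $\ty T$ with exactly one unexpanded leaf, the \emph{hole}, which has the same type and the same interface as the root.
The hole alone is the trivial loop.
The \emph{spine} is the path from the root to the hole.

A $\ty T$-loop can be \emph{inserted} at any node of type $\ty T$ of a derivation or loop: it takes the place of that node, and the old subtree is attached at its hole.
This adds a fresh copy of the elements of the loop, attached to the interface of the node, and changes nothing else in the shape.

\begin{definition}\label{def:delta}
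For $w\in\mathbb N$, the rule set $\Delta_w$ has the type $\ty S$ and the types $\langle\ty T,J\rangle$ of arity $|J|$, where $\ty T\ne\ty S$ is a type of $\Gamma$ and $J$ is a set of its positions.
Each $\langle\ty T,J\rangle$ has the empty rule and the conjunction rule.
The remaining rules, called \emph{proper}, are obtained as follows.
\begin{itemize}
\item Take a \emph{witness} $t$, which is a derivation of type $\ty S$ or a $\ty T$-loop whose shape has at most $w$ elements.
\item Take a set of atoms $\langle\ty T_i,J_i\rangle(\bar Y_i)$.
For each of them there must be a node of type $\ty T_i$ in $t$, its \emph{site}, whose interface restricted to $J_i$ is $\bar Y_i$.
If $t$ is a loop, each $\bar Y_i$ must contain an inner vertex.
\item The body consists of these atoms and the slots of $t$.
If $t$ has type $\ty S$, the head is that of $t$.
Otherwise it is $\langle\ty T,J\rangle$ applied to the roots at the positions $J$, where $J$ covers all roots used in the body.
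\end{itemize}
\end{definition}

A proper rule has at most $w+r$ variables, at most $w$ slots and no repeated typed atom.
So $\Delta_w$ is finite up to renaming, and it is conjunctive.
We fix one witness, with its sites, for each proper rule.

\begin{lemma}\label{lem:sound}
$\Sh(\Delta_w)\subseteq\Sh(\Gamma)$.
\end{lemma}
\begin{proof}
By induction, we associate with each derivation over $\Delta_w$ of type $\langle\ty T,J\rangle$ a $\ty T$-loop, and with each one of type $\ty S$ a derivation over $\Gamma$.
Its shape is the same, apart from isolated vertices, which include the roots outside $J$.
The empty rule gives the trivial loop.
The conjunction rule puts one loop into the hole of the other.
A proper rule inserts the loops of its typed atoms at their sites in the witness.
\end{proof}

\paragraph{Finding Loops}
If $\nu'$ is a proper descendant of $\nu$ in a rooted tree, the \emph{segment} $[\nu,\nu')$ is the set of descendants of $\nu$ that are not descendants of $\nu'$.

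\begin{lemma}\label{lem:segment}
For all $b,c,s\ge1$ there is $N$ with the following property.
Take a finite rooted tree in which each node has at most $b$ children and one of $c$ labels, and at most $s$ nodes are special.
Take $N$ nonempty connected sets of nodes such that each node lies in at most $b$ of them.
Then some segment $[\nu,\nu')$, where $\nu$ and $\nu'$ have the same label, contains one of these sets and no special node.
\end{lemma}
\begin{proof}
Repeatedly select a set whose top node is deepest, and discard all sets that meet it.
These all contain that top node, so at most $b$ sets disappear at each step.
We obtain at least $N/b$ pairwise disjoint selected sets.

Walk from the root to a leaf, always entering a child whose subtree contains the most top nodes of selected sets.
Call a node of this path \emph{productive} if it is such a top node, or if a subtree hanging off the path at that node contains one.
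The number of top nodes in the current subtree changes only after a productive node, and then drops from $x$ to at least $(x-1)/b$.
Hence the number of productive nodes tends to infinity with $N$.

Keep the productive nodes of the more frequent of the two kinds.
If $\nu$ and $\nu'$ are kept and $\nu$ is the higher one, then $[\nu,\nu')$ contains a selected set.
For the second kind this is immediate.
For the first kind, the set with top $\nu$ avoids $\nu'$ by disjointness, and so avoids all descendants of $\nu'$ by connectedness.
For large $N$, some $s+2$ kept nodes have the same label.
They delimit $s+1$ disjoint segments, and one of these has no special node.
\end{proof}

In a shape, call a slot adjacent to its inner arguments.
Connectedness of a set of elements refers to this relation.

\begin{lemma}\label{lem:complete}
If $F\in\Sh(\Gamma)$ has a realizable plan of width at most $w$, then $F$ is the shape of a derivation of type $\ty S$ over $\Delta_w$.
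\end{lemma}
\begin{proof}
Let $b$ bound the total number of variables and atoms in a rule of $\Gamma$.
Let $c$ be $(w+r)^r$ times the number of types of $\Gamma$, let $s=w+1$, and take $N$ from Lemma~\ref{lem:segment}.
We prove two statements about a shape $F$ without isolated inner vertices and a plan $\mu$ for it of width at most $w$.
\begin{itemize}
\item[$(1)$] Suppose that $F^{\mu,N}$ is the shape of a $\ty T$-loop $t$, that $F$ is connected, and that the top block is nonempty.
Let $J$ be the positions of the roots that occur in slots.
Then $F$, with the other roots dropped, is the shape of a derivation of type $\langle\ty T,J\rangle$ over $\Delta_w$.
\item[$(2)$] Suppose that $F^{\mu,N}$ is the shape of a derivation $t$ of type $\ty S$ over $\Gamma$.
Then $F$ is the shape of a derivation of type $\ty S$ over $\Delta_w$.
\end{itemize}
The lemma follows from $(2)$ and Lemma~\ref{lem:normal}$(b)$.
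One argument proves $(1)$ by induction on the number of elements, and then proves $(2)$ from $(1)$.

Let $Q$ be the top block.
The slots of $Q$ use only roots and vertices of $Q$, so $t_0=t|Q$ is defined.
It will be our witness.
Let $K$ be a connected component of the elements of $F$ outside $Q$.
Let $\partial K$ be the set of roots and vertices of $Q$ that occur in slots of $K$.

\emph{Copies of $K$.}
Adjacent elements are mapped by $\mu$ to comparable nodes.
Since $K$ is connected, one node of $\mu(K)$ is therefore an ancestor of all the others.
Making it the root gives a plan $\mu_K$ for $K$, of width at most $w$ and with a nonempty top block.
This node has positive depth, so $F^{\mu,N}$ contains $N$ disjoint copies $K_1,\dots,K_N$ of $K^{\mu_K,N}$, all attached to $\partial K$.
Each $K_j$ is connected, because it is a union of copies of $K$ that share their top block.

\emph{A loop for $K$.}
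Let the \emph{support} of $K_j$ be the set of nodes of $t$ at which an element of $K_j$ occurs.
It is connected, and each node lies in at most $b$ supports.
Label each node by its type and interface in $t_0$, which uses at most $c$ labels.
Call a node special if it is the hole of $t$ or the highest occurrence of an element of $Q$.
Lemma~\ref{lem:segment} gives equally labelled nodes $\nu,\nu'$ such that $[\nu,\nu')$ contains the support of some $K_j$ and no special node.

Consider this segment in $t|(Q\cup K_j)$.
No vertex of $K_j$ is in the interface of $\nu$ or $\nu'$, since it would then be a root or occur outside the segment.
So both nodes have the same type $\ty T_K$ and the same interface as in $t_0$.
As the segment avoids the hole of $t$, it is a $\ty T_K$-loop with hole $\nu'$.
It contains no slot of $Q$, and every root or vertex of $Q$ that occurs in it belongs to the interface of $\nu$.
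Its elements are thus exactly those of $K_j$, and $\partial K$ occupies a set $J_K$ of positions of that interface.

We now apply $(1)$ to $K$.
In the proof of $(1)$ this is the induction hypothesis, because $Q\neq\emptyset$.
It shows that $K$, with roots $\partial K$, is the shape of a derivation of type $\langle\ty T_K,J_K\rangle$.

\emph{Assembling the rule.}
The witness $t_0$ has a site for each atom $\langle\ty T_K,J_K\rangle(\partial K)$.
In case $(1)$, $K$ is adjacent to $Q$ because $F$ is connected.
No slot of $Q$ has an argument in $K$, so $\partial K$ contains a vertex of $Q$, as Definition~\ref{def:delta} requires.
These atoms and the slots of $Q$ therefore form the body of a proper rule.
Attach the derivations of the components to this rule, and join those that share an atom by the conjunction rule.
The resulting shape is $F$.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:main}$(i)$ and $(ii)$}
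\begin{proof}
One direction of $(i)$ is Lemma~\ref{lem:conj-finite}.
If $w$ is finite, Lemmas~\ref{lem:sound} and~\ref{lem:complete} give $\Sh(\Delta_w)=\Sh(\Gamma)=\Sh(\PR)$, which is the other direction.

For $(ii)$, run the method of Section~\ref{sec:method} over $\Delta_w$ for each positive example.
By Lemmas~\ref{lem:unfold} and~\ref{lem:greedy}, this decides solvability in time $n^{O(w+r)}$.
It remains to translate the result into a program over $\Gamma$ without unfolding it, and then to apply Lemma~\ref{lem:normal}$(c)$.

As in Lemma~\ref{lem:sound}, each invented predicate of type $\langle\ty T,J\rangle$ denotes a labelled $\ty T$-loop.
We store a loop as the list of clauses on its spine, in which the typed atoms off the spine are filled by predicates over $\Gamma$ that are already defined.
To \emph{apply} the loop to a predicate of type $\ty T$, we write out this list with fresh symbols along the spine and with that predicate in the hole.

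The empty rule gives the empty list, and conjunction concatenates lists.
A candidate accepted by the method comes from a proper rule, whose witness has constant size.
We process the witness from the leaves upwards.
At a site off the spine, we apply the loop of the corresponding atom to the predicate defined for that node.
This covers all sites when the witness has type $\ty S$.
At a site on the spine, we splice in the list of that loop.

Consider a site on the spine of a $\ty T$-loop.
Its interface contains all the roots, since they occur at both ends of the spine.
It also contains an inner vertex, by Definition~\ref{def:delta}.
So the type of the site has larger arity than $\ty T$.
Let $L_j$ be the greatest length of a stored list for a type $\langle\ty T,J\rangle$ with $\ty T$ of arity at least $j$.
Each invented predicate is a conjunction of at most $n^r$ candidates, so
\[
L_j\le C\,n^r\,(1+L_{j+1}),\qquad L_{r+1}=0,
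\]
where $C$ depends only on $\PR$.
Hence $L_0=O(n^{r(r+1)})$.
For each positive example, $O(n^{2r})$ candidates are accepted, and each writes $O(1+L_0)$ clauses.
Every clause uses only predicates defined earlier, so the program is non-recursive.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Hardness Analysis}\label{app:hardness}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\paragraph{Treedepth}
The \emph{graph} of a shape has the inner vertices as nodes, two of them being adjacent if they share a slot.
A derivation is a tree decomposition of this graph, so the graphs of $\Sh(\PR)$ have bounded treewidth.
A graph has \emph{treedepth} at most $p$ if its nodes can be arranged in a rooted forest, with at most $p$ nodes per branch, in which adjacent nodes are comparable.
We use the following result, which its authors prove for every proper minor-closed class.

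\begin{theorem}[\citealp{nesetril2006}]\label{thm:tints}
For every class of graphs of bounded treewidth and every $p$, there is $\ell$ such that the nodes of each graph in the class can be partitioned into $\ell$ parts, any $p$ or fewer of which induce a subgraph of treedepth at most $p$.
\end{theorem}

We call the index of the part that contains a vertex its \emph{tint}.

\paragraph{The Reduction}

\begin{theorem}\label{thm:reduction}
Let $k\ge1$, and suppose that $F\in\Sh(\PR)$ has no realizable plan of width less than $k$.
Then a 3-CNF formula $\varphi$ in $m$ variables can be transformed, in time $2^{(r+1)m/k}m^{O(1)}$, into a task that is solvable over $\PR$ if and only if $\varphi$ is satisfiable.
The implied constants depend only on $\PR$, $F$ and $k$.
\end{theorem}

This implies Theorem~\ref{thm:main}$(iii)$.
If $w>c(r+1)/\delta$, choose an integer $k$ with $w\ge k>c(r+1)/\delta$.
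An $O(n^c)$ algorithm would then decide satisfiability in time $2^{c(r+1)m/k}m^{O(1)}=O(2^{\delta m})$.

The reduction stores one symbol of a codeword at each element of $F$, so that any $k$ elements determine a truth assignment.
Every occurrence of $F$ inside a query must put $k$ elements into a common block.
The negative examples check the assignment encoded in each block.

\begin{proof}
Let $E$ be the set of elements of $F$, let $V\subseteq E$ be its inner vertices, and let $p=|V|$.
Nodes of a plan with no element at or below them do not affect its expansions.
Apart from such nodes, $F$ has finitely many plans of depth at most $p+1$.
We can therefore fix $N$ such that
\begin{equation}\label{eq:N}
F^{\mu,N}\notin\Sh(\PR)\quad\text{for every plan $\mu$ of depth at most $p+1$ and width less than $k$.}
\end{equation}
Put $N'=N|E|$ and $q=2^{\lceil m/k\rceil}$.
We may assume that $q\ge|E|$, and that $\varphi$ has at least one clause and no repeated or tautological clause.

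\medskip\noindent\textbf{1. Encoding.}
Identify the polynomials of degree less than $k$ over $\mathbb F_q$ with bit strings of length $k\lceil m/k\rceil$, linearly over $\mathbb F_2$.
Read the first $m$ bits as a truth assignment.
Fix distinct points $\xi_e\in\mathbb F_q$ for $e\in E$.
Call $z\in\mathbb F_q^E$ \emph{good} if $z_e=f(\xi_e)$ for all $e$, for some polynomial $f$ whose assignment satisfies $\varphi$.

For a set $Y\subseteq E$ of size $k$, interpolation is a linear bijection from $\mathbb F_q^Y$ to these polynomials.
The $i$-th bit of the interpolant is thus $\sum_{e\in Y}\lambda_{Y,e,i}(z_e)$, for some $\mathbb F_2$-linear maps $\lambda_{Y,e,i}:\mathbb F_q\to\mathbb F_2$.
Choose a clause of $\varphi$.
For $e\in Y$ and each variable $i$ of that clause, choose a bit $\beta_{e,i}$, in such a way that the sums $\sum_e\beta_{e,i}$ falsify the clause.
Call the product set
\[
\prod_{e\in Y}\{x\in\mathbb F_q:\lambda_{Y,e,i}(x)=\beta_{e,i}\text{ for all variables $i$ of the clause}\}
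\]
a \emph{box} for $Y$.
There are $O(m^3)$ boxes for $Y$.
No box contains the restriction of a good $z$.
If $\varphi$ is unsatisfiable, the boxes cover $\mathbb F_q^Y$.

\medskip\noindent\textbf{2. The positive example.}
Introduce a predicate $P_{e,\zeta}$ for each slot $e$ of $F$ and each map $\zeta$ that assigns values in $\mathbb F_q$ to $e$ and to its inner arguments.
There are $O(q^{r+1})$ such predicates.
The constants of $\mathbb A$ are the roots of $F$, the pairs in $V\times\mathbb F_q$, and one unused constant.
The predicate $P_{e,\zeta}$ holds of exactly one tuple, namely the arguments of $e$ with each inner $v$ replaced by $(v,\zeta(v))$.
The positive example is $\mathbb A$ with the root tuple of $F$.

A \emph{coloured shape} is a shape $G$ with the same root tuple as $F$ and a colouring $\pi$ of its elements by elements of $F$.
We require that $\pi$ send vertices to vertices and slots to slots, and that it send the arguments of each slot $g$ to those of $\pi(g)$, with the roots fixed.
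A \emph{coloured query} $G[z]$ also has a value $z_u\in\mathbb F_q$ at each element $u$.
Each of its slots $g$ is labelled $P_{\pi(g),\zeta}$, where $\zeta(\pi(u))=z_u$ for $u=g$ and for the inner arguments $u$ of $g$.
With the identity colouring, $F[z]$ holds on the positive example for every $z\in\mathbb F_q^E$.

\medskip\noindent\textbf{3. Shapes of small treedepth.}
Call a coloured shape \emph{shallow} if it is a sub-shape of a member of $\Sh(\PR)$ and its graph has treedepth at most $p$.
Inclusions between coloured shapes below preserve colours.

\smallskip\noindent$\mathtt{Claim_1}$:
\emph{There is a finite set $\mathcal H$ of coloured shapes $H$ with plans $\kappa$ of depth at most $p+1$ such that:
each $H^{\kappa,N'}$ is a sub-shape of a member of $\Sh(\PR)$;
and each shallow $G$ satisfies $G\subseteq H^{\kappa,M}$ for some $(H,\kappa)\in\mathcal H$ and some $M$.}

\smallskip
Arrange the inner vertices of a shallow $G$ in a forest that witnesses its treedepth, and add a virtual root.
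The inner arguments of a slot lie on one branch.
Attach the slot as a leaf below the deepest of them, or below the virtual root if there is none.
Label each element by its colour, and each slot also by the depths of its inner arguments.
This labelled tree has depth at most $p+1$ and determines $G$.

Define similarity of labelled trees by induction on their height.
Two trees are similar if their root labels agree and, for each similarity class, their numbers of child subtrees in that class are equal or both at least $N'$.
There are finitely many classes.
Build a representative of each class recursively.
For a child class that occurs $j<N'$ times, use $j$ copies of its representative.
For one that occurs at least $N'$ times, use a single copy and \emph{mark} its top node.

The representative of the class of $G$ describes a coloured shape $H$.
Map each element to its nearest marked ancestor, or to the virtual root if it has none.
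This is a plan $\kappa$ of depth at most $p+1$, and $H^{\kappa,M}$ results from replicating every marked subtree $M$ times.
Induction on the height gives $H^{\kappa,N'}\subseteq G\subseteq H^{\kappa,M}$ for all large $M$.
Taking one pair $(H,\kappa)$ for each class that arises proves $\mathtt{Claim_1}$.
The set $\mathcal H$ does not depend on $\varphi$.

\medskip\noindent\textbf{4. Testing shallow queries.}
Fix $(H,\kappa)\in\mathcal H$.
An \emph{objection} chooses a box for $\pi(Z)$ for every set $Z$ of $k$ distinctly coloured elements of $H$.
The set $W$ of objections is nonempty and has size $m^{O(1)}$.

For $\omega_0\in W$, we define a \emph{test} $\mathbb D$ from the expansion $H^{\kappa,W}$.
Give the copy $(\tau,\iota)$ of a block the objection that is the last entry of $\iota$, or $\omega_0$ if $\iota$ is empty.
Let $(g,\iota)$ be an element of this copy.
A value is \emph{allowed} at $(g,\iota)$ if it lies in the $\pi(g)$-factor of the box that this objection chooses for $Z$, for every such set $Z$ with $g\in Z\subseteq\kappa^{-1}(\tau)$.

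The constants of $\mathbb D$ are the vertices of $H^{\kappa,W}$.
For each slot $g$ of this expansion, put the fact $P_{\pi(g),\zeta}$ on its arguments whenever $\zeta(\pi(u))$ is allowed at $u$, for $u=g$ and for all inner arguments $u$ of $g$.
Queries are evaluated on $\mathbb D$ at the root tuple.
In total there are $m^{O(1)}$ tests, each with $m^{O(1)}$ constants.

\smallskip\noindent$\mathtt{Claim_2}$:
\emph{If $z$ is good, then $F[z]$ holds on no test.}

\smallskip
Suppose that it holds on $\mathbb D$.
Send each vertex to its homomorphic image, and each slot to a slot that created the corresponding fact.
Since $F$ has no isolated inner vertex, this is a colour-preserving embedding $\eta$ of $F$ into $H^{\kappa,W}$, and $z_e$ is allowed at $\eta(e)$ for all $e\in E$.
If $\eta(e)=(g,\iota)$, let $\mu(e)=(\kappa(g),\iota)$.
This is a plan for $F$ of depth at most $p+1$.
The map
\[
(e,j_1\dots j_d)\longmapsto\big(g,(\iota_1,j_1)\dots(\iota_d,j_d)\big)
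\]
embeds $F^{\mu,N}$ into $H^{\kappa,W\times[N]}$.
It uses at most $|E|N=N'$ indices at each depth, so $F^{\mu,N}$ also embeds into $H^{\kappa,N'}$.
By $\mathtt{Claim_1}$, $F^{\mu,N}\in\Sh(\PR)$.

By \eqref{eq:N}, some block of $\mu$ contains a set $Y$ of $k$ elements.
Their images have distinct colours and lie in one copy of a block of $\kappa$.
All their values are allowed, so the restriction of $z$ to $Y$ lies in a box.
This is impossible for a good $z$.

\smallskip\noindent$\mathtt{Claim_3}$:
\emph{If $\varphi$ is unsatisfiable, every coloured query $G[z]$ with $G$ shallow holds on some test.}

\smallskip
Embed $G$ into $H^{\kappa,M}$ and extend the values arbitrarily.
Since the boxes cover, each copy $(\tau,j)$ of a block has an objection $\omega(\tau,j)$ whose boxes contain the values in that copy of all sets $Z\subseteq\kappa^{-1}(\tau)$.
Let $\omega_0$ be the objection of the top block.
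For an element $g$ of $H$, let $\tau_1,\dots,\tau_d=\kappa(g)$ be the nodes below the root on the branch to $\kappa(g)$.
The map
\[
(g,j_1\dots j_d)\longmapsto\big(g,\ \omega(\tau_1,j_1)\,\omega(\tau_2,j_1j_2)\cdots\omega(\tau_d,j_1\dots j_d)\big)
\]
from $H^{\kappa,M}$ to $H^{\kappa,W}$ respects the arguments of slots, and the value of each element is allowed at its image.
It is therefore a homomorphism from $G[z]$ to the test defined by $\omega_0$.

\medskip\noindent\textbf{5. The negative examples.}
Take $\ell$ from Theorem~\ref{thm:tints}, for $p$ and the graphs of $\Sh(\PR)$.
For each family of tests $(\mathbb D_\gamma)$ indexed by the maps $\gamma:V\to[\ell]$, we define a structure $\mathbb B$.
Its constants are the roots of $F$, a symbol $\ast$, and all triples
\[
\big(v,\ i,\ (d_\gamma)_{\gamma:\gamma(v)=i}\big),\qquad v\in V,\quad i\in[\ell],\quad d_\gamma\text{ a constant of }\mathbb D_\gamma .
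\]
The fact $P_{e,\zeta}(\bar b)$ holds in $\mathbb B$ in two cases.
\begin{itemize}
\item[$(\alpha)$] The tuple $\bar b$ has $\ast$ at some position where $e$ has a root.
\item[$(\beta)$] The tuple $\bar b$ agrees with $e$ at the root positions, and has a triple beginning with $v$ wherever $e$ has the inner vertex $v$.
Moreover, for every $\gamma$ such that all these triples have a component $d_\gamma$, replacing them by these components gives a fact $P_{e,\zeta}$ of $\mathbb D_\gamma$.
\end{itemize}
Each $\mathbb B$, with the root tuple of $F$, is a negative example.

The root tuple of $F$ may contain repetitions.
For each pattern of equalities that is strictly finer than its own, we add a \emph{complete} negative example, whose tuple has that pattern and in which all facts hold.

There are $m^{O(1)}$ negative examples, each with $m^{O(1)}$ constants.
Together with the positive example, they can be written down in time $q^{r+1}m^{O(1)}$.

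\medskip\noindent\textbf{6. Correctness.}
Suppose that $\varphi$ is satisfiable, and let $z$ be good.
The query $F[z]$ holds on the positive example.
It fails on the complete examples, since a repeated root cannot be sent to two constants.
A homomorphism from $F[z]$ to some $\mathbb B$ fixes the roots, so it uses only case $(\beta)$.
It therefore sends each $v\in V$ to a triple $(v,\gamma(v),\dots)$, for some map $\gamma$.
Taking the components $d_\gamma$ gives a homomorphism to $\mathbb D_\gamma$, contrary to $\mathtt{Claim_2}$.
So $F[z]$ separates the positive example.

Now suppose that $\varphi$ is unsatisfiable.
Let $\chi$ be any query with shape in $\Sh(\PR)$ that holds on the positive example, by a homomorphism $h$.
The equality pattern of its roots is at least as fine as that of $F$.
If it is strictly finer, $\chi$ holds on a complete example.
Otherwise we identify its roots with those of $F$.

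Delete from $\chi$ the inner vertices that $h$ sends to roots, together with their slots.
What remains is a coloured query $G[z]$.
Indeed, $h(u)=(\pi(u),z_u)$ defines the colour and value of a vertex, and a slot labelled $P_{e,\zeta}$ gets the colour $e$ and the value $\zeta(e)$.

Give the inner vertices tints by Theorem~\ref{thm:tints}.
For each $\gamma$, let $G_\gamma$ be obtained from $G$ by deleting the vertices $u$ whose tint is not $\gamma(\pi(u))$.
It uses at most $p$ tints, so it is shallow.
By $\mathtt{Claim_3}$, there is a homomorphism $h_\gamma$ from $G_\gamma[z]$ to some test $\mathbb D_\gamma$.
Let $\mathbb B$ be the structure defined by this family.
Send each inner vertex $u$ of $G$, of tint $i$, to
\[
\big(\pi(u),\ i,\ (h_\gamma(u))_{\gamma:\gamma(\pi(u))=i}\big),
\]
and send the vertices deleted from $\chi$ to $\ast$.
The deleted slots then hold by $(\alpha)$, and the slots of $G$ hold by $(\beta)$.
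So $\chi$ holds on a negative example.
By Lemma~\ref{lem:unfold}, the task is solvable exactly when $\varphi$ is satisfiable.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proofs for Specific Rule Sets}\label{app:specific}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\paragraph{Proof of Corollary~\ref{cor:hri}}
\begin{proof}
With $\True$ as its first body atom, $\mathfrak C$ derives $\ty H(X,Y)\leftarrow\ty B(Y,X)$ and $\ty H(X,Y)\leftarrow\ty B(Y)$.
Substituting the first into the second body atom of $\mathfrak C$ gives binary conjunction.
Substituting the second into the second body atom of $\mathfrak A$, with a unary first atom, gives unary conjunction.
So $\PR$ is equivalent to a conjunctive set, and Theorem~\ref{thm:main} applies.

For two examples, write $e\preceq e'$ if every query of the hypothesis space that holds on $e$ also holds on $e'$.
This can be decided by solving a task with two examples.
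The set covered by a program is closed upwards under $\preceq$.
Conversely, let $U$ be closed upwards.
For $e\in U$, conjoin over all $e'\notin U$ a query that holds on $e$ and fails on $e'$.
The union of these conjunctions covers exactly $U$.
An upward closed set with the fewest errors is a maximum-weight closure, which is found by one minimum cut \citep{picard1976}.
It remains to solve the task in which exactly this set is positive.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:dyadic}}
\begin{proof}
If binary conjunction is derived, $\PR$ is equivalent to a conjunctive set and Theorem~\ref{thm:main} applies.
Suppose that it is not derived, and regard binary slots as undirected edges.

We first show that a shape with distinct roots has at most one simple path between them.
Otherwise there are such a path $P$ and a path $P'$ that joins two distinct vertices of $P$ and shares no edge or other vertex with it.
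In an untyped set, any binary slot can be replaced by $\Equal$ or by a typed atom.
Put a typed atom on one edge of $P'$, and another on an edge of $P$ between the ends of $P'$.
Put $\Equal$ on the other edges of $P$ and $P'$, and $\True$ in all remaining slots.
This derives a rule whose body consists of two atoms between the two head variables.
If one of them is reversed, putting $\True$ in place of the other derives the converse rule, which corrects the orientation.
So binary conjunction is derived, a contradiction.

Given a CNF formula in $m\ge2$ variables, let $\mathbb A$ have the constants $0,\dots,m$ and the facts $P_{i,0}(i-1,i)$ and $P_{i,1}(i-1,i)$ for $i\in[m]$.
The positive example is $(\mathbb A,(0,m))$.
For each clause $C$, delete from $\mathbb A$ the facts $P_{i,\beta}$ for which the value $\beta$ of variable $i$ satisfies $C$.
Then attach to each constant $i$ a fresh copy of $\mathbb A$, glued at its own constant $i$.
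The result $\mathbb B_C$, with the tuple $(0,m)$, is a negative example.

For a satisfying assignment $z$, the chain $P_{1,z_1},\dots,P_{m,z_m}$ separates the positive example.
Indeed, it cannot follow the main part of $\mathbb B_C$ to its end, and once it enters an attached copy it cannot return.

Suppose that the formula is unsatisfiable, and that a query holds on the positive example by $h$.
Components of the query that contain no root can be mapped into any attached copy.
If the roots lie in different components, map these into the copies at $0$ and at $m$.
Otherwise the unique simple path between the roots consists of bridges, and $h$ maps it to a walk from $0$ to $m$.
Let $e_i$ be the edge by which this walk first reaches $i$, and let $P_{i,z_i}$ be its label.
Removing $e_1,\dots,e_m$ splits the component into consecutive parts $G_0,\dots,G_m$.
The ends of these edges that lie in $G_i$ are mapped by $h$ to $i$.
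Choose a clause $C$ falsified by $z$, and map each $G_i$ by $h$ into the copy attached at $i$.
This is a homomorphism to $(\mathbb B_C,(0,m))$.
So no query separates the positive example, which proves NP-hardness.

Finally, $\PR_*\setminus\{\mathfrak C_*\}$ derives the chain rule, and it derives unary conjunction from $\mathfrak A_*$ and $\mathfrak I$ as above.
Its rules with binary heads concatenate, copy or reverse binary shapes, and attach everything else at one vertex at most.
By induction, no shape has two simple paths between distinct roots.
So binary conjunction is not derived.
\end{proof}

\paragraph{Proof of Proposition~\ref{prop:limits}}
\begin{proof}
Take a context-free grammar in Chomsky normal form for a language $L\subseteq\{0,1\}^+$.
Encode the letter $0$ by $\square(X,Y)$ and the letter $1$ by $\square(Y,X)$.
Turn each nonterminal into a binary type with the conjunction rule, and each production into a chain rule or a rule with one slot.
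Add a binary type $\ty U$ with the chain rule and both one-slot rules, but without conjunction.
Let $\ty S$ be either the initial nonterminal or $\ty U$.
The rules that do not involve $\ty U$ form the \emph{conjunctive part}.

For a word $u$, let $F_u$ be the oriented path that spells $u$ from the first root to the second.
By induction, every simple path between the roots of a shape of the conjunctive part spells a word of $L$.
So for $u\notin L$, no member of the hypothesis space properly contains $F_u$.
All $2|u|-1$ elements of $F_u$ then lie in the top block of every realizable plan.
For $u\in L$, the shape $F_u$ belongs to the conjunctive part.
By Lemma~\ref{lem:conj-finite}, the copy-width is therefore finite if and only if $L$ is cofinite.

The strings that do not encode an accepting computation of a given Turing machine form, effectively, a context-free language \citep{hopcroft1979}.
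For a deterministic machine, this language is cofinite exactly when the machine accepts finitely many inputs.
This proves $(i)$.

For $(ii)$, take a polynomial-time machine that accepts exactly the strings $1^{a_i}$, where $a_{i+1}$ is the fourfold exponential of $a_i$.
The complement of $L$ is infinite, so the copy-width is infinite.
Yet for infinitely many $m$, no word outside $L$ has its length in $(\log_2m,\,2^{2^m}]$.

Consider a task of size $n\le m^{O(1)}$, for a large such $m$.
Suppose that a path of type $\ty U$, with slots filled by background predicates or $\True$, separates a positive example.
In a shortest such path, no two nonempty prefixes define the same binary relation in all examples.
Its length is thus at most $2^{n^2}\le2^{2^m}$.
So either its word is in $L$, and the query belongs to the conjunctive part, or its length is at most $\log_2m$.
For each positive example, we can run the polynomial-time method on the conjunctive part and try all paths of length at most $\log_2m$.
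This decides the task in time $m^{O(\log m)}$.
Composing with a reduction from SAT would decide SAT within this time on all these input lengths $m$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Scope and Limitations}\label{app:limits}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\paragraph{Consistency and Generalization}
We classify the problem of finding a consistent program.
The programs returned have polynomial size but need not be the smallest, and we prove no bound on sample complexity.
Efficient PAC learning is a separate question, which is cryptographically hard even for restricted classes of logic programs \citep{cohen1995}.

\paragraph{Assumptions}
The proofs use $\True$ to make the hypothesis space closed under deletions.
They do not cover templates that contain constants or force two predicate variables to be equal.
The reduction of Appendix~\ref{app:hardness} uses a growing vocabulary and separate background facts for different examples.
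The algorithm also applies when all examples share one background.
For each fixed rule set, the algorithm and the reduction rely on finite objects, namely $\Delta_w$ and $\mathcal H$, for which we give no practical size bound.

\paragraph{Gradient-Based Training}
The lower bound applies to every method that returns a consistent program whenever one exists, and so to training followed by rule extraction.
For randomized methods it requires the randomized form of ETH.
The upper bound uses a discrete method, and we do not claim that gradient descent attains it.
In particular, the benefit that \citet{glanois2021} observed from the derived rule $\mathfrak I$ is not explained by our results, since adding a derived rule leaves the copy-width unchanged.

\end{document}
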